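\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tran}{^{\mathsf{T}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\As}{A_\star}
\newcommand{\Bs}{B_\star}
\newcommand{\Ks}{K_\star}
\newcommand{\Js}{J_\star}
\newcommand{\Ps}{P_\star}

\title{A Short Proof of $\sqrt{T}$ Regret for Model Free Policy Gradient\\
in Linear Quadratic Regulators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cassel and Koren showed that a policy gradient method driven only by observed
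costs attains $\widetilde O(\sqrt T)$ regret in the Linear Quadratic Regulator
(LQR) problem. We give a short, self-contained proof of their theorem, with the
algorithm, its parameters and the assumptions unchanged. The proof rests on one
deterministic inequality for the value function of the current iterate. This
inequality yields stability, mixing and smoothness, and it telescopes to the
regret bound with no analysis of the cost of switching policies.
\end{abstract}

\section{Introduction}

Policy gradient methods improve a controller without estimating the system that
it controls, and the Linear Quadratic Regulator (LQR) is a standard setting in
which to ask what this convenience costs. A learner drives an unknown system
\[
  x_{t+1}=\As x_t+\Bs u_t+w_t
\]
along a single trajectory, pays a quadratic cost in every round, and is compared
with the best linear controller. Algorithms that estimate $\As$ and $\Bs$ attain
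$\widetilde O(\sqrt T)$ regret \cite{AS11,CKM19,MTR19}, a rate that cannot be
improved in general \cite{CCK20,SF20}. Cassel and Koren \cite{CK21} proved that a
one-point policy gradient method attains the same rate.

This paper gives a simpler proof of their main theorem. We recover the full
high-probability statement, including its dependence on every problem parameter.
Apart from textbook linear control and calculus, we use only the one-point
gradient identity, Azuma's inequality in Euclidean space, and Cauchy's derivative
estimates.

The difficulty is that the algorithm draws a new perturbed controller every
$O(\log T)$ rounds. If the perturbations have size $r$, each switch changes the
value function by order $r$, while $\sqrt T$ regret leaves room only for order
$r^2$. The original proof splits the regret into an exploitation cost and two
exploration costs. It cancels the first-order part of the switching cost in
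expectation, through the exchangeability of consecutive controllers, and passes
to high probability by two martingale arguments. It also imports results on
strong stability and mixing \cite{CHK18,CKM19}, on the state under switching
\cite{CCK20}, and on perturbations of Lyapunov equations \cite{FGKM18}.

Our approach is to keep one value function for a whole epoch, namely
$x\mapsto x\tran Px$ for the unperturbed iterate $K$. If $K$ is
$O(\theta)$-suboptimal, then every controller $K'$ within a suitable multiple of
$\sqrt\theta$ of $K$ satisfies
\[
  (1-\theta/2)\,c(x,K'x)\le\norm{x}_P^2-\norm{(\As+\Bs K')x}_P^2
  \qquad\text{for all }x,
\]
where $c$ is the instantaneous cost. The reason is that the term linear in
$K'-K$ has a coefficient of order $\sqrt\theta$. The algorithm explores at radius
$r\propto\sqrt\theta$, so this term is already of order $r^2$ and no cancellation
is needed. Summing the inequality along the trajectory bounds the regret. It also
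shows that all controllers of an epoch contract the same norm, which gives the
state and mixing bounds. Finally, it holds for complex $K'$, so smoothness of the
objective follows from Cauchy's estimates. It thus replaces both the exploration
analysis and the imported results listed above.

\paragraph{Related work.}
The algorithm and the theorem are due to \cite{CK21}, and we know of no other
proof. We keep their plan of bounding the gradient error inductively over epochs.
Inequalities of the displayed form are the basis of relaxed dynamic programming,
developed by Lincoln and Rantzer \cite{LR06} and by Gr\"une and Rantzer
\cite{GR08}. Working with a fixed value function is also familiar in model-based
control. Faradonbeh, Tewari and Michailidis \cite{FTM20} use the optimal one to
express regret through squared deviations from the optimal feedback, and
Simchowitz and Foster \cite{SF20} use it as a Lyapunov function for controllers
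near the optimum. We use that of the current iterate, which remains a Lyapunov
function far from the optimum.

Fazel, Ge, Kakade and Mesbahi \cite{FGKM18} proved gradient domination for LQR,
and we reproduce their short argument. Our estimate of the linear term is a form
of the converse inequality in their Lemma~11. Real analyticity of the LQR
objective is known \cite{BMFM19}; we use a quantitative complex version. More
recently, Li and Xie \cite{LX26} proved high-probability convergence of policy
gradient with small batches. Their estimator uses restarted trajectories, and
their guarantee concerns optimization error rather than regret.

\section{Preliminaries}

\subsection{Setup: Learning in LQR}

We work under the assumptions of \cite{CK21}. States lie in $\RR^{d_x}$, actions
lie in $\RR^{d_u}$, and $x_{t+1}=\As x_t+\Bs u_t+w_t$. The $w_t$ are independent
copies of a random vector $w$ with
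\[
  \EE w=0,\qquad \norm{w}\le W,\qquad \Sigma_w=\EE ww\tran\succeq\sigma^2I\succ0 .
\]
The system starts at the origin; all we need is that $\norm{x_1}\le W$. Round $t$
costs $c_t=c(x_t,u_t)$, where $c(x,u)=\norm{x}_Q^2+\norm{u}_R^2$. Here
$\norm{x}_S^2=x^*Sx$, a notation that we also use for complex vectors. For
matrices, $\norm{\cdot}$ is the spectral norm and $\norm{\cdot}_F$ the Frobenius
norm.

Let $J(K)$ be the long-run average expected cost of playing $u_t=Kx_t$, let $\Ks$
minimize $J$, and put $\Js=J(\Ks)$. The regret is $R_T=\sum_{t=1}^T(c_t-\Js)$.
The learner is given a controller $K_0$ and constants $\alpha_0,\nu>0$ and
$\psi\ge1$ such that
\[
  \alpha_0I\preceq Q,R\preceq I,\qquad \norm{\Bs}\le\psi,\qquad J(K_0)\le\nu/4 .
\]
In particular $\alpha_0\le1$ and $\Js\le\nu/4$. We write
\[
  d=d_xd_u,\qquad \kappa=\sqrt{\frac{\nu}{\alpha_0\sigma^2}},\qquad
  \gamma=\frac1{2\kappa^2},\qquad D=\frac{\sqrt{\alpha_0}}{4\psi\kappa^2}.
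\]

\subsection{Smoothing and Concentration}

Let $U$ and $Y$ be uniform on the unit sphere and the unit ball of $\RR^d$,
respectively. If $f$ is continuously differentiable near the closed ball of
radius $r$ about $z$, the divergence theorem gives the one-point identity
\cite[Lemma~1]{FKM05}
\begin{equation}\label{eq:onepoint}
  \frac dr\,\EE[f(z+rU)U]=\EE\nabla f(z+rY).
\end{equation}
We also use Azuma's inequality in the following form \cite[Theorem~3.5]{Pin94}.
If $\xi_1,\dots,\xi_N$ are martingale differences in a Euclidean space and
$\norm{\xi_i}\le b$, then for every $L>0$,
\begin{equation}\label{eq:azuma}
  \norm{\xi_1+\dots+\xi_N}\le b\sqrt{2NL}
  \qquad\text{with probability at least }1-2e^{-L}.
\end{equation}

\subsection{Background on LQR}

The following facts are classical \cite{Ber95}. Put $M_K=\As+\Bs K$ and
$Q_K=Q+K\tran RK$. The cost $J(K)$ is finite exactly when $K$ is stable, meaning
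that $M_K$ has spectral radius less than one. In that case the equations
\[
  P_K=Q_K+M_K\tran P_KM_K,\qquad \Sigma_K=\Sigma_w+M_K\Sigma_KM_K\tran
\]
have unique solutions, which are positive definite and continuous in $K$, and
\begin{equation}\label{eq:J}
  J(K)=\Tr(P_K\Sigma_w)=\Tr(Q_K\Sigma_K)
      =\sum_{s\ge0}\EE\big[(M_K^sw)\tran Q_K(M_K^sw)\big].
\end{equation}
The matrix $\Ps=P_{\Ks}$ satisfies $\Ps\preceq P_K$ for all stable $K$, as well as
the Bellman equation
\begin{equation}\label{eq:bellman}
  \norm{x}_{\Ps}^2=\min_u\big\{c(x,u)+\norm{\As x+\Bs u}_{\Ps}^2\big\}.
\end{equation}

\begin{definition}[$\theta$-optimality]
For $0<\theta\le1$, a controller $K$ is \emph{$\theta$-optimal} if
$J(K)-\Js\le\theta\nu/4$.
\end{definition}

Such a controller is also $1$-optimal and has $J(K)\le\nu/2$. Since
$\norm{S}\le\Tr(S\Sigma_w)/\sigma^2$ for every $S\succeq0$, and
$\nu/\sigma^2=\alpha_0\kappa^2$, it satisfies
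\begin{equation}\label{eq:P}
  \alpha_0I\preceq P_K\preceq\tfrac12\alpha_0\kappa^2I,\qquad
  0\preceq P_K-\Ps\preceq\tfrac14\theta\alpha_0\kappa^2I .
\end{equation}
In the same way $\alpha_0\le\norm{\Ps}\le\alpha_0\kappa^2/4$, so $\kappa\ge2$.

\section{Algorithm and Overview of Analysis}

Algorithm~\ref{alg:main} is the method of \cite{CK21}. It takes one gradient step
per epoch. We call each block of $\tau$ rounds played with a single controller a
sub-epoch. Quantities that count rounds or sub-epochs are rounded up.

\begin{algorithm}[ht]
\caption{Online policy gradient (Cassel and Koren \cite{CK21})}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{input:} $K_0,\eta,\tau,\mu,r_0,m_0$
\For{$j=0,1,2,\dots$}
  \State $\theta_j\gets(1-\mu\eta/3)^j$, \quad $r_j\gets r_0\sqrt{\theta_j}$,
         \quad $m_j\gets\lceil m_0/\theta_j^2\rceil$
  \For{$i=1,\dots,m_j$}
    \State sample a fresh $U_{j,i}$ uniformly from
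           $\{U\in\RR^{d_u\times d_x}:\norm{U}_F=1\}$
    \State run $K_j+r_jU_{j,i}$ for $\tau$ rounds, and let $c_{j,i}$ be the last
           of the $\tau$ costs
  \EndFor
  \State $g_j\gets\frac{d}{m_jr_j}\sum_{i=1}^{m_j}c_{j,i}U_{j,i}$, \quad
         $K_{j+1}\gets K_j-\eta g_j$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $T\ge2$, $\delta\in(0,1)$ and $L=\log(240T^4/\delta)$. Run
Algorithm~\ref{alg:main} with
\begin{gather*}
  \eta=\frac{\alpha_0}{128\nu\psi^2\kappa^{10}},\qquad
  \tau=\lceil2\kappa^2\log(7\kappa T)\rceil,\qquad
  \mu=\frac{4\nu}{\kappa^4},\\
  r_0=\frac{\alpha_0}{448\sqrt{d_x}\,\psi^2\kappa^{10}},\qquad
  m_0=\bigg\lceil\bigg(\frac{2^{17}d_ud_x^{3/2}\psi^2\kappa^{20}W^2}
                           {\alpha_0\sigma^2}\bigg)^{2}L\bigg\rceil .
\end{gather*}
With probability at least $1-\delta$,
\[
  R_T\le11\nu\sqrt{\frac{m_0\tau T}{\mu\eta}}
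  =O\bigg(\frac{d_ud_x^{3/2}\psi^3\kappa^{29}W^2}{\sqrt{\alpha_0}}
          \sqrt{T\tau\log\frac T\delta}\bigg).
\]
\end{theorem}

This implies Theorem~1 of \cite{CK21}, which has the larger factor
$\psi^4\kappa^{36}/\alpha_0$ in place of $\psi^3\kappa^{29}/\sqrt{\alpha_0}$. The
gain comes only from the final summation over epochs, and is equally available in
the original argument.

The proof uses three lemmas. The first is the inequality from the introduction,
and the other two are derived from it.

\begin{lemma}[relaxed Bellman inequality]\label{lem:key}
Let $K$ be $\theta$-optimal and $P=P_K$. For every $K'\in\CC^{d_u\times d_x}$ with
$\norm{K'-K}\le\sqrt\theta D$ and every $x\in\CC^{d_x}$,
\[
  (1-\theta/2)\,c(x,K'x)\le\norm{x}_P^2-\norm{M_{K'}x}_P^2 .
\]
\end{lemma}

Say that epoch $j$ \emph{starts well} if $K_j$ is $\theta_j$-optimal and the first
state of the epoch has norm at most $2\kappa^3W$. Because $r_0\le D/2$,
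Lemma~\ref{lem:key} then applies, with $K=K_j$ and $\theta=\theta_j$, to every
controller played in the epoch. Let $n$ be the epoch that contains round $T$, and
let $N_j$ be the number of rounds $t\le T$ in epoch $j$. These numbers are
deterministic. In the next two lemmas, probabilities are conditional on the
history at the start of epoch $j$.

\begin{lemma}[progress]\label{lem:progress}
If epoch $j<n$ starts well, then with probability at least $1-\delta/(2T)$ so does
epoch $j+1$.
\end{lemma}

\begin{lemma}[regret of an epoch]\label{lem:epoch}
If epoch $j\le n$ starts well, then with probability at least $1-\delta/(2T)$ the
sum of $c_t-\Js$ over its $N_j$ rounds is at most
$\nu\theta_jN_j+\nu\sqrt{m_0N_j}$.
\end{lemma}

The three lemmas are proved in Sections~\ref{sec:value}, \ref{sec:opt} and
\ref{sec:cost}, respectively. We first deduce the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
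Epoch $0$ starts well and there are at most $T$ epochs. By a union bound over the
first epoch in which a conclusion of Lemma~\ref{lem:progress} or
Lemma~\ref{lem:epoch} fails, all of these conclusions hold with probability at
least $1-\delta$. For $j<n$ we have $N_j=\tau m_j\ge m_0/\theta_j^2$, and so
$\sqrt{m_0N_j}\le\theta_jN_j$. Writing $j(t)$ for the epoch of round $t$, we
obtain
\[
  R_T\le2\nu\sum_{t=1}^T\theta_{j(t)}+\nu\sqrt{m_0T}.
\]
If $j=j(t)$, summing a geometric series gives
\[
  t\le\tau\sum_{k\le j}m_k\le2\tau m_0\sum_{k\le j}\theta_k^{-2}
   \le\frac{6\tau m_0}{\mu\eta\,\theta_j^2},
  \qquad\text{that is,}\qquad
  \theta_{j(t)}\le\sqrt{\frac{6\tau m_0}{\mu\eta\,t}} .
\]
The theorem follows from $\sum_{t\le T}t^{-1/2}\le2\sqrt T$, from
$4\sqrt6+1<11$, and from $\mu\eta=\alpha_0/(32\psi^2\kappa^{14})\le1$.
\end{proof}

\section{Value Function Analysis}\label{sec:value}

\subsection{Proof of Lemma~\ref{lem:key}}

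\begin{proof}
Consider the quadratic form
\[
  q(x,u)=c(x,u)+\norm{\As x+\Bs u}_P^2-\norm{x}_{\Ps}^2 .
\]
By \eqref{eq:bellman} and $P\succeq\Ps$, its real symmetric matrix is positive
semidefinite. Hence $\sqrt q$ is a seminorm on $\CC^{d_x+d_u}$. Let $v=(K'-K)x$.
The equation defining $P$ and the bounds \eqref{eq:P} give
\begin{align*}
  q(x,Kx)&=\norm{x}_P^2-\norm{x}_{\Ps}^2
          \le\frac{\theta\alpha_0\kappa^2}{4}\norm{x}^2,\\
  q(0,v)&=\norm{v}_R^2+\norm{\Bs v}_P^2\le\psi^2\kappa^2\norm{v}^2
          \le\frac{\theta\alpha_0}{16\kappa^2}\norm{x}^2 .
\end{align*}
Since $(x,K'x)=(x,Kx)+(0,v)$, the triangle inequality for $\sqrt q$ yields
\begin{align*}
  c(x,K'x)+\norm{M_{K'}x}_P^2-\norm{x}_P^2
  &=q(x,K'x)-q(x,Kx)\\
  &\le2\sqrt{q(x,Kx)\,q(0,v)}+q(0,v)
  \le\frac\theta2\,\alpha_0\norm{x}^2\le\frac\theta2\,c(x,K'x).\qedhere
\end{align*}
\end{proof}

\subsection{Stability and Mixing}

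Let $K$ be $1$-optimal and $P=P_K$. Let $K'$ be real or complex with
$\norm{K'-K}\le D$, and write $M=M_{K'}$ and $\ell(x)=c(x,K'x)$.
Lemma~\ref{lem:key} with $\theta=1$ reads
$\frac12\ell(x)\le\norm{x}_P^2-\norm{Mx}_P^2$. By \eqref{eq:P} the left side is at
least $2\gamma\norm{x}_P^2$, so
\begin{equation}\label{eq:contract}
  \norm{Mx}_P\le(1-\gamma)\norm{x}_P .
\end{equation}
Telescoping the same inequality gives, for every $k\ge0$,
\begin{equation}\label{eq:tail}
  \sum_{s\ge k}\ell(M^sx)\le2\norm{M^kx}_P^2\le2e^{-2\gamma k}\norm{x}_P^2 .
\end{equation}

\begin{lemma}[state bound and mixing]\label{lem:state}
Suppose that epoch $j$ starts well. Let $P=P_{K_j}$ and $V=2\alpha_0\kappa^8W^2$.
\begin{enumerate}
\item Every round $t$ of the epoch has $\norm{x_t}_P^2\le V$,
  $\norm{x_{t+1}}_P^2\le V$ and $c_t\le2V$. The first state of epoch $j+1$ has
  norm at most $2\kappa^3W$.
\item Given $U_{j,i}$ and the history before sub-epoch $i$, the expectation of
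  $c_{j,i}$ is within $V/T$ of $J(K_j+r_jU_{j,i})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider a sub-epoch whose first state $x$ has $\norm{x}\le2\kappa^3W$. By
\eqref{eq:P}, $\norm{x}_P\le\sqrt V$ and $\norm{w}_P\le\gamma\sqrt V/\kappa$. By
\eqref{eq:contract}, each of its rounds satisfies
\[
  \norm{x_{t+1}}_P\le(1-\gamma)\norm{x_t}_P+\gamma\sqrt V/\kappa .
\]
The $P$-norm therefore never exceeds $\sqrt V$, and after $\tau$ rounds it is at
most $(e^{-\gamma\tau}+1/\kappa)\sqrt V\le8\sqrt V/(7\kappa)$. The next sub-epoch
thus starts from a state of Euclidean norm at most
$\frac87\sqrt2\,\kappa^3W\le2\kappa^3W$. Induction over sub-epochs proves the state
bounds, and \eqref{eq:tail} with $k=0$ gives $c_t\le2V$.

For the second part, let $K'=K_j+r_jU_{j,i}$ and let $x$ be the first state of
sub-epoch $i$. The noise terms are independent and centered, so the expectation
in question is $\ell(M^{\tau-1}x)+\sum_{s<\tau-1}\EE\,\ell(M^sw)$. By
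\eqref{eq:J}, subtracting $J(K')$ leaves
\[
  \ell(M^{\tau-1}x)-\sum_{s\ge\tau-1}\EE\,\ell(M^sw).
\]
By \eqref{eq:tail}, this is a difference of two nonnegative numbers, each at most
$2Ve^{-2\gamma(\tau-1)}\le2Ve^{-\gamma\tau}\le V/T$.
\end{proof}

\section{Optimization Analysis}\label{sec:opt}

To prove Lemma~\ref{lem:progress} we establish the regularity of $J$, bound the
error of $g_j$, and analyze a single gradient step.

\subsection{Smoothness and Gradient Domination}

\begin{lemma}[regularity]\label{lem:regular}
Let $K$ be $1$-optimal and $\beta=8\nu/D^2=128\nu\psi^2\kappa^4/\alpha_0$.
\begin{enumerate}
\item On the real ball $\norm{K'-K}_F\le D/2$, the function $J$ is smooth,
  $\norm{\nabla J}_F\le2\nu/D$, and $\nabla J$ is $\beta$-Lipschitz in the
  Frobenius norm.
\item $\norm{\nabla J(K)}_F^2\ge4\mu\,(J(K)-\Js)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $P=P_K$, and consider the series in \eqref{eq:J} at a complex $K'$ with
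$\norm{K'-K}\le D$, keeping the transposes unconjugated. Its $s$-th term is a
polynomial in the entries of $K'$. This term has modulus at most
$\EE\,\ell(M^sw)$, because $|y\tran Sy|\le y^*Sy$ for real $S\succeq0$, in
particular for $S=Q$ and $S=R$. By \eqref{eq:tail}, the series converges
uniformly and its sum has modulus at most $2\EE\norm{w}_P^2=2J(K)\le\nu$. Real
points of this ball are stable by \eqref{eq:contract}, so the sum is a
holomorphic extension of $J$ to the interior.

Now take real $K'$ and $U$ with $\norm{K'-K}_F\le D/2$ and $\norm{U}_F=1$. The
function $f(z)=J(K'+zU)$ is holomorphic and bounded by $\nu$ on $|z|<D/2$.
Cauchy's estimates give $|f'(0)|\le2\nu/D$ and $|f''(0)|\le8\nu/D^2$. Since $U$ is
arbitrary and the Hessian is symmetric, the first part follows.

For the second part we follow \cite{FGKM18}. Put $E=RK+\Bs\tran PM_K$ and
$H=R+\Bs\tran P\Bs\succeq\alpha_0I$. For a real stable $K'=K+\Delta$, expanding
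and then completing the square gives
\[
  Q_{K'}+M_{K'}\tran PM_{K'}-P
  =\Delta\tran E+E\tran\Delta+\Delta\tran H\Delta\succeq-E\tran E/\alpha_0 .
\]
The trace of the left side against $\Sigma_{K'}$ equals $J(K')-J(K)$, by
\eqref{eq:J} and the equation defining $\Sigma_{K'}$. Letting $\Delta\to0$ shows
that $\nabla J(K)=2E\Sigma_K$, whence $\norm{\nabla J(K)}_F\ge2\sigma^2\norm{E}_F$.
Taking $K'=\Ks$ and using $\Tr\Sigma_{\Ks}\le\Js/\alpha_0\le\nu/(4\alpha_0)$, we get
\[
  J(K)-\Js\le\frac{\nu}{4\alpha_0^2}\norm{E}_F^2
  \le\frac{\nu}{16\alpha_0^2\sigma^4}\norm{\nabla J(K)}_F^2
  =\frac1{4\mu}\norm{\nabla J(K)}_F^2 .\qedhere
\]
\end{proof}

\subsection{Gradient Estimation}

\begin{lemma}[gradient error]\label{lem:gradient}
If epoch $j<n$ starts well, then with conditional probability at least
$1-\delta/(2T)$,
\[
  \norm{g_j-\nabla J(K_j)}_F\le\frac{\nu}{\kappa^2}\sqrt{\theta_j}
  =\frac12\sqrt{\mu\nu\theta_j}.
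\]
\end{lemma}

\begin{proof}
The estimate $g_j$ is the average of the matrices $Z_i=(d/r_j)c_{j,i}U_{j,i}$. Let
$\bar Z_i$ be the expectation of $Z_i$ given the history before $U_{j,i}$ is
drawn. By Lemma~\ref{lem:state}, $\bar Z_i$ is within $dV/(r_jT)$ of
$(d/r_j)\EE_U[J(K_j+r_jU)U]$. By \eqref{eq:onepoint} and Lemma~\ref{lem:regular},
the latter is within $\beta r_j$ of $\nabla J(K_j)$. The martingale differences
$Z_i-\bar Z_i$ have Frobenius norm at most $4dV/r_j$. So by \eqref{eq:azuma}, with
probability at least $1-2e^{-L}\ge1-\delta/(2T)$,
\[
  \norm{g_j-\nabla J(K_j)}_F
  \le\beta r_j+\frac{dV}{r_j}\bigg(\frac1T+4\sqrt{\frac{2L}{m_j}}\bigg)
  \le\sqrt{\theta_j}\,\bigg(\beta r_0+\frac{7dV\sqrt L}{r_0\sqrt{m_0}}\bigg),
\]
where we used $m_0/\theta_j^2\le m_j\le T$ and $L\ge1$. As
$V=2\nu\kappa^6W^2/\sigma^2$, the parameters satisfy
$r_0\sqrt{m_0}\ge128\,d\kappa^4V\sqrt L/\nu$. They also satisfy
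$\beta r_0\le2\nu/(7\kappa^6)$. The last bracket is therefore at most
$2\nu/(7\kappa^6)+7\nu/(128\kappa^4)\le\nu/\kappa^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:progress}}

\begin{proof}
Lemma~\ref{lem:state} gives the required bound on the state. It remains to show
that $K_{j+1}$ is $\theta_{j+1}$-optimal on the event of Lemma~\ref{lem:gradient}.
On that event $\norm{g_j}_F\le2\nu/D+\nu/\kappa^2\le3\nu/D$. Since
$\eta\beta=\kappa^{-6}\le1$, the step has length at most $3\nu/(\beta D)=3D/8$, and
it stays in the ball of Lemma~\ref{lem:regular}. Hence
\begin{align*}
  J(K_{j+1})-J(K_j)
  &\le-\eta\langle\nabla J(K_j),g_j\rangle+\frac\eta2\norm{g_j}_F^2\\
  &=-\frac\eta2\norm{\nabla J(K_j)}_F^2+\frac\eta2\norm{g_j-\nabla J(K_j)}_F^2 .
\end{align*}
Lemmas~\ref{lem:regular} and \ref{lem:gradient}, together with $2\mu\eta\le1$, now
give
\[
  J(K_{j+1})-\Js\le(1-2\mu\eta)\frac{\theta_j\nu}4
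  +\frac{\mu\eta}2\cdot\frac{\theta_j\nu}4\le\frac{\theta_{j+1}\nu}4 .\qedhere
\]
\end{proof}

\section{Epoch Cost Analysis}\label{sec:cost}

It remains to sum Lemma~\ref{lem:key} along the trajectory. The potential does not
change when the controller is switched, so the sum telescopes across sub-epochs.
The argument uses the size of the perturbations, but not that they are centered or
independent of one another.

\begin{proof}[Proof of Lemma~\ref{lem:epoch}]
Write $P=P_{K_j}$, $\theta=\theta_j$ and $N=N_j$. Let $K'_t$ be the controller
played in round $t$, and let $\EE_t$ condition on everything that precedes the
draw of $w_t$. By \eqref{eq:J},
\[
  \EE_t\norm{x_{t+1}}_P^2=\norm{M_{K'_t}x_t}_P^2+J(K_j).
\]
The martingale differences $\xi_t=\norm{x_{t+1}}_P^2-\EE_t\norm{x_{t+1}}_P^2$
satisfy $|\xi_t|\le V$ by Lemma~\ref{lem:state}, and Lemma~\ref{lem:key} becomes
\[
  (1-\theta/2)\,c_t\le\norm{x_t}_P^2-\norm{x_{t+1}}_P^2+J(K_j)+\xi_t .
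\]
Subtract $(1-\theta/2)\Js$ from both sides, note that
$J(K_j)-\Js+\theta\Js/2\le\theta\nu/2$, and sum over the $N$ rounds. By
\eqref{eq:azuma}, with probability at least $1-\delta/(2T)$,
\[
  (1-\theta/2)\sum_t(c_t-\Js)\le V+\tfrac12\theta\nu N+V\sqrt{2NL}.
\]
Since $1-\theta/2\ge1/2$, the sum is at most $\theta\nu N+5V\sqrt{NL}$. Finally,
$\nu\sqrt{m_0}\ge2^{17}\kappa^{22}W^2\sqrt L\ge5V\sqrt L$, which completes the
proof.
\end{proof}

\end{document}
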